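\documentclass[final,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\im}{\operatorname{im}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Eigenvalue Assignment by Active Disturbance Rejection Control for Square Multivariable Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies which closed-loop eigenvalues can be assigned by linear active disturbance rejection control (ADRC), whose observer models the plant by chains of integrators. Arbitrary assignment is known for single-input single-output plants. We treat every minimal, strictly proper, square plant with no zero at the origin, using full real gain matrices computed from the plant parameters. Let $N$ be the order of the plant, $\nu$ its controllability index, and $r$ the total length of the chains. If $r\ge\min\{N,2\nu\}$, then for every nonsingular estimate of the input matrix, every self-conjugate spectrum can be assigned, with exactly one exception: the plant coincides with the observer's model, $r$ is odd, and no desired eigenvalue is real. For plants with at least two inputs, $r\ge\nu+1$ suffices for almost every estimate. If the estimate may be tuned, $r\ge\nu$ suffices for every self-conjugate spectrum that excludes zero, and this last bound is sharp. No minimum-phase or relative-degree assumption is needed.
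\end{abstract}

\section{Introduction}

An observer-based controller runs a copy of the plant, and it owes its separation principle to the accuracy of that copy~\cite{kailath}. Active disturbance rejection control (ADRC) does without the copy~\cite{han}. Its extended state observer (ESO) treats each output as the end of a chain of integrators, driven by the input and by one lumped disturbance. The gains are usually tied to a few bandwidths~\cite{gao}, and the mismatch with the plant is overcome by making the observer fast. A more basic question is which closed-loop dynamics this structure can produce when all of its gains are free.

For single-input single-output (SISO) plants the question is well understood. Berneburg, Shishika and Nowzari~\cite{bsn} prove that ADRC can assign all seven closed-loop eigenvalues for a third-order plant of relative degree three, for any nonzero estimate of the input coefficient. They conjecture the same for every SISO plant whose order equals its relative degree. Zhou and Tan~\cite{zhoutan} show that ADRC realizes the strictly proper SISO controllers that contain an integrator, and~\cite{zhoufutan} modifies the structure to realize further controllers. As noted in~\cite{bsn}, realization gives a second proof of the third-order theorem. Together with the classical polynomial pole placement equation, it also gives the conjecture and its extension to plants with zeros away from the origin. We therefore regard the SISO case as known.

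For multivariable plants, the related results concern other controller structures. Brasch and Pearson~\cite{bp} assign all eigenvalues with an unstructured compensator whose order is governed by the controllability or observability index, and Rosenthal and Wang~\cite{rw} lower the order for generic plants. The multivariable ESO of~\cite{cgl} contains a model of the plant. The works~\cite{bf,aa,hm} put a given compensator into observer-based form, provided that the closed loop has a suitable real invariant subspace. That proviso is the obstacle here. With two channels there are already controllers with integral action that have no ADRC realization of the same order with a given observer model (Section~\ref{sec:examples}), so the SISO argument does not carry over.

The goal of this work is to extend the eigenvalue assignment theorem of~\cite{bsn} to all minimal, strictly proper, square plants with no zero at the origin. Minimality and the condition at the origin are necessary. Our main contribution, Theorem~\ref{th:main}, shows that the observer need not match the relative degrees or the input matrix of the plant. Its hypotheses involve only the total length $r$ of the chains, the plant order $N$ and the controllability index $\nu$. For $r\ge\min\{N,2\nu\}$ we determine the assignable spectra exactly, for every nonsingular estimate of the input matrix. In this range, the only plant for which assignment can fail is the one the observer is built for. When the estimate is also tuned and zero is not a desired eigenvalue, we reach $r\ge\nu$. This is the order that the Brasch--Pearson construction gives, in terms of $\nu$, for unstructured integral controllers, and it cannot be lowered in general. As in~\cite{bsn}, the plant parameters are used to compute the gains. Our gains may couple the channels, and we do not bound their size.

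\section{Notation}

The $i$th standard basis vector is $e_i$, and $\partial=d/dt$. The degree of a polynomial vector is the largest degree of its entries. A property holds for \emph{generic} values of a parameter if it holds outside the zero set of a nonzero polynomial. Every nonempty open set of real parameters contains such values. Factors of polynomials are taken monic. We often use that a real polynomial has a real factor of every even degree up to its own, and of every degree up to its own if it has a real root.

\section{Canonical Form and ADRC}

Consider the plant
\begin{align}\label{eq:plant}
\dot z=Az+Bu+\delta,\qquad y=Cz,
\end{align}
with $z\in\real^N$, $u,y\in\real^m$, disturbance $\delta\in\real^N$, and transfer matrix $P(s)=C(sI-A)^{-1}B$. The following is assumed throughout.

\begin{assumption}[Plant]\label{as:plant}
The pair $(A,B)$ is controllable, $(A,C)$ is observable, and $\left[\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right]$ is nonsingular.
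\end{assumption}

Let $\mu_1\ge\dots\ge\mu_m\ge1$ be the controllability indices, which sum to $N$, and let $\nu=\mu_1$. The controller canonical form~\cite[Ch.~6]{kailath} gives a right coprime polynomial factorization
\[
P(s)=Y(s)U(s)^{-1},\qquad \det U(s)=\det(sI-A),
\]
in which $U$ is column reduced with column degrees $\mu_j$, and the $j$th column of $Y$ has degree less than $\mu_j$. The last part of Assumption~\ref{as:plant} says that $\det Y(0)\ne0$.

Choose chain lengths $r_i\ge1$, number the channels so that $r_1\ge\dots\ge r_m$, and put $r=\sum_i r_i$. Let $(A_0,B_0,C_0)$ be the realization of $\diag(s^{-r_i})$ whose state $x\in\real^r$ lists the derivatives $y_i^{(k)}$, $0\le k<r_i$. The ADRC controller is
\begin{align}\label{eq:adrc}
u&=-\hat B^{-1}(K\hat x+\hat d),\notag\\
\dot{\hat x}&=A_0\hat x+B_0(\hat d+\hat Bu)+G_1(y-C_0\hat x),\\
\dot{\hat d}&=G_2(y-C_0\hat x).\notag
\end{align}
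Here $K\in\real^{m\times r}$ is the controller gain, $G=(G_1,G_2)\in\real^{r\times m}\times\real^{m\times m}$ is the observer gain, and the nonsingular matrix $\hat B\in\real^{m\times m}$ is the estimate of the input matrix. For $m=1$ and $r=3$ this is the controller of~\cite{bsn}. We call $\hat P(s)=\diag(s^{-r_i})\hat B$ the \emph{nominal plant}.

\begin{remark}[Necessity of Assumption~\ref{as:plant}]\label{rm:necessary}
If any part of Assumption~\ref{as:plant} fails, the closed loop has an eigenvalue that no choice of $r_i$, $\hat B$, $K$, $G$ can move. The appendix gives the proof.
\end{remark}

\subsection{Closed-Loop System}

Let $A_{CL}$ be the system matrix of \eqref{eq:plant}--\eqref{eq:adrc}, which has size $N+r+m$. Taking $\hat Bu$ as a new input changes neither Assumption~\ref{as:plant} nor the indices $\mu_j$. In the proofs we therefore take $\hat B=I$ unless stated otherwise.

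Put $A_K=A_0-B_0K$. In the coordinates $w=\hat x$ and $u$, the controller \eqref{eq:adrc} is an \emph{integral controller}
\begin{align}\label{eq:integral}
\dot w=Fw+Ey,\qquad \dot u=Hw+Dy,\qquad w\in\real^r,
\end{align}
with the particular matrices
\begin{align}\label{eq:match}
F=A_K-G_1C_0,\quad E=G_1,\quad D=-KG_1-G_2,\quad H=-KA_K-DC_0 .
\end{align}
For any integral controller, we call its interconnection with $\dot x=A_0x+B_0u$, $y=C_0x$ the \emph{nominal loop}. Its state is $(x,u,w)$, and we denote its system matrix by $M$. The loop with the true plant determines the eigenvalues, while the nominal loop will determine whether \eqref{eq:integral} can be written as ADRC.

\section{Eigenvalue Assignment with Known Plant Parameters}

\begin{problem}[ADRC Eigenvalue Assignment]\label{prob:main}
Given the plant, the lengths $r_i$, the matrix $\hat B$, and a real monic polynomial $Q^*$ of degree $N+r+m$, find real $K$ and $G$ such that $\det(sI-A_{CL})=Q^*(s)$.
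\end{problem}

We call $Q^*$ \emph{assignable} if Problem~\ref{prob:main} has a solution. We begin with the nominal plant, where an obstruction appears that is absent for one channel.

\begin{lemma}[Nominal Eigenvalue Assignment]\label{lm:nominal}
If $P=\hat P$, then $Q^*$ is assignable if and only if $r$ is even or $Q^*$ has a real root.
\end{lemma}

\begin{proof}
By minimality we may take the plant to be $(A_0,B_0,C_0)$. In the coordinates $(x,\hat x-x,\hat d)$, the matrix $A_{CL}$ is block triangular with diagonal blocks
\[
A_0-B_0K,\qquad \begin{bmatrix}A_0-G_1C_0&B_0\\-G_2C_0&0\end{bmatrix}.
\]
Chains of integrators are controllable and observable, so the characteristic polynomials of these blocks are arbitrary real monic polynomials of degrees $r$ and $r+m$. Hence $Q^*$ is assignable exactly when it has a real factor of degree $r$.
\end{proof}

Our main result shows that this is the only obstruction once $r$ is large enough.

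\begin{theorem}[Multivariable Eigenvalue Assignment]\label{th:main}
Let the plant satisfy Assumption~\ref{as:plant}, and let $Q^*$ range over the real monic polynomials of degree $N+r+m$.
\begin{enumerate}
\item[(a)] Let $r\ge\min\{N,2\nu\}$, and let $\hat B$ be any nonsingular matrix. Then $Q^*$ fails to be assignable if and only if $P=\hat P$, $r$ is odd, and $Q^*$ has no real root.
\item[(b)] Let $m\ge2$ and $r\ge\nu+1$. There is a finite union of proper subspaces of $\real^{1\times m}$, depending only on the plant, such that every $Q^*$ is assignable for every nonsingular $\hat B$ whose first row lies outside it.
\item[(c)] Let $r\ge\nu$. Then each $Q^*$ with $Q^*(0)\ne0$ is assignable for some nonsingular $\hat B$.
\item[(d)] Let $P(s)=O(s^{-\rho})$ as $s\to\infty$, for an integer $\rho>r$. Then the assignable polynomials lie in a proper affine subspace of the monic polynomials, which does not depend on $\hat B$. For $P(s)=s^{-\rho}I$, which has $\nu=\rho$, none of them is Hurwitz.
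\end{enumerate}
\end{theorem}

The proof occupies the rest of this section. We first describe a family of integral controllers that all assign $Q^*$, and then find a member of the family that is an ADRC controller.

\subsection{Integral Controllers with the Desired Eigenvalues}

Let $J\in\real^{m\times m}$, let $a$ be a real monic polynomial of degree $r$, and let $h\in\real[s]^m$ have degree at most $r$. The controller
\begin{align}\label{eq:family}
a(\partial)\xi=y_1,\qquad \dot u=Jy+h(\partial)\xi
\end{align}
has the form \eqref{eq:integral} with $w=(\xi,\dots,\xi^{(r-1)})$. Define $S(s)=\diag(s^{r_i+1})$ and
\[
c=\begin{bmatrix}a\\h\end{bmatrix},\qquad
R=\begin{bmatrix}e_1^TY\\sU-JY\end{bmatrix},\qquad
\hat R=\begin{bmatrix}e_1^T\\S-J\end{bmatrix},
\]
together with the rows
\[
\phi=\big[\det(sU-JY),\ -e_1^TY\adj(sU-JY)\big],\qquad
\hat\phi=\big[\det(S-J),\ -e_1^T\adj(S-J)\big].
\]
Their entries are the signed maximal minors of $R$ and $\hat R$, and $\phi R=0$, $\hat\phi\hat R=0$. The first entry of $\phi$ is monic of degree $N+m$, and the others have lower degree.

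Under $\dot u=Jy+v$, the plant has characteristic polynomial $\det(sU-JY)$, and its transfer function from $v$ to $y_1$ is $e_1^TY(sU-JY)^{-1}$. Closing the loop with $h/a$ shows that the true loop and the nominal loop have characteristic polynomials
\[
Q=\phi c=\det[c,R],\qquad \hat Q=\hat\phi c=\det[c,\hat R].
\]
We measure the mismatch between the two plants by $\Delta=SY-sU$, which vanishes identically if and only if $P=\hat P$. Since $sU-JY=(S-J)Y-\Delta$,
\begin{align}\label{eq:mismatch}
\hat\phi R=e_1^T\adj(S-J)\,\Delta .
\end{align}

Call $J$ \emph{admissible} if $R(\lambda)$ has rank $m$ for all $\lambda\in\cplx$, and \emph{nominally admissible} if $\hat R(\lambda)$ does. In the first case $R$ has a polynomial left inverse and the entries of $\phi$ have no common root. In the second case the same holds for $\hat R$ and $\hat\phi$. The next lemma is a form of the Brasch--Pearson construction~\cite{bp}.

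\begin{lemma}[Unstructured Assignment]\label{lm:bp}
A generic $J$ is admissible and nominally admissible. If $J$ is admissible and $r\ge\nu$, then $c\mapsto\phi c$ maps the vectors of degree at most $r$ onto the polynomials of degree at most $N+r+m$. If $c_0$ is one solution of $\phi c=Q^*$, all solutions are
\begin{align}\label{eq:solutions}
c_\zeta=c_0+R\zeta,\qquad \deg\zeta_j<r-\mu_j ,
\end{align}
where $\zeta$ is a polynomial vector. The first entry of each solution is monic of degree $r$.
\end{lemma}

\begin{proof}
Suppose $R(\lambda)\theta=0$ with $\theta\ne0$. Then $Y(\lambda)\theta\ne0$. Otherwise $\lambda U(\lambda)\theta=0$, coprimeness forces $\lambda=0$, and this contradicts $\det Y(0)\ne0$. The pairs $(\lambda,[\theta])\in\cplx\times\mathbb{P}^{m-1}$ with $e_1^TY(\lambda)\theta=0$ form a set of dimension at most $m-1$. For each pair with $Y(\lambda)\theta\ne0$, the equation $JY(\lambda)\theta=\lambda U(\lambda)\theta$ imposes $m$ independent conditions on $J$. The inadmissible $J$ therefore lie in an algebraic set of dimension less than $m^2$. The same argument applies to the nominal plant.

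If $\phi c=0$, then $c=R\zeta$ for a rational $\zeta$, which is polynomial because $R$ has a polynomial left inverse. Since $R$ is column reduced with column degrees $\mu_j+1$, we have $\deg c\le r$ exactly when $\deg\zeta_j<r-\mu_j$ for all $j$. The kernel thus has dimension $mr-N$, and the image has dimension $(m+1)(r+1)-(mr-N)=N+r+m+1$. The last claim follows by comparing leading coefficients.
\end{proof}

\subsection{Realization as ADRC}

The following criterion adapts the invariant subspace method of~\cite{bf,aa}. We apply it to the nominal loop instead of the true one.

\begin{lemma}[Realization]\label{lm:realize}
Suppose $M$ has a real invariant subspace $V$ of dimension $r$ on which each of the projections $x$ and $w$ is injective. Then \eqref{eq:integral} is an ADRC controller, up to a change of coordinates.
\end{lemma}

\begin{proof}
After a change of the coordinate $w$, we can write $V=\{(x,-Kx,x):x\in\real^r\}$ with $K$ real. On $V$ we have $\dot x=A_Kx$, so invariance gives $F+EC_0=A_K$ and $H+DC_0=-KA_K$. Then \eqref{eq:match} holds with $G_1=E$ and $G_2=-D-KE$.
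\end{proof}

Let $J$ be nominally admissible. Fix a real polynomial left inverse $L$ of $\hat R$, whose first row we may take to be $(1,0,\dots,0)$. Put $Z=Lc$, so that $Z_1=a$. Let $\mathcal X$ be the $r$-dimensional space of complex polynomial rows $p=(p_1,\dots,p_m)$ with $\deg p_i<r_i$. For a monic polynomial $k$, define
\[
T_k:\mathcal X\to\cplx[s]/(k),\qquad T_kp=pZ \bmod k .
\]

\begin{lemma}[Factor Test]\label{lm:test}
Let $J$ be nominally admissible, and let $k$ be a real factor of $\hat Q$ of degree $r$. Then $V_k=\ker k(M)$ has dimension $r$, the restriction of $M$ to it has characteristic polynomial $k$, and $w$ is injective on it. The projection $x$ is injective on $V_k$ if and only if $T_k$ is bijective. In that case \eqref{eq:family} is an ADRC controller.
\end{lemma}

\begin{proof}
The nominal loop satisfies $\hat R(\partial)y=c(\partial)\xi$, so $y=Z(\partial)\xi$. Since $x$ and $u$ consist of derivatives of $y$, the function $\xi(\cdot)$ determines the state. Comparing dimensions, the state space is isomorphic to the solution space of $\hat Q(\partial)\xi=0$, with $M$ acting as $\partial$. The subspace $V_k$ corresponds to $k(\partial)\xi=0$, and $w$ is the vector of initial data for this equation.

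The linear functionals on $V_k$ are $\xi\mapsto(q(\partial)\xi)(0)$, with $q$ taken modulo $k$. Those that factor through $x$ are the ones with $q=pZ$, $p\in\mathcal X$. This proves the equivalence, and Lemma~\ref{lm:realize} gives the last claim.
\end{proof}

For one channel no test is needed. The next lemma follows from~\cite{zhoutan}. We give a short proof, by the reduction to the nominal problem used in~\cite{bsn}, because we also need complex gains.

\begin{lemma}[One Channel]\label{lm:siso}
If $m=1$ and $r\ge N$, every $Q^*$ is assignable. Every complex monic polynomial of the same degree can be assigned with complex gains.
\end{lemma}

\begin{proof}
Here $J=0$ is admissible, so Lemma~\ref{lm:bp} gives a real, or complex, solution of $sUa-Yh=Q^*$. The polynomial $s^{r+1}a-h$ has odd degree, so it splits into factors of degrees $r$ and $r+1$ over the same field. Assign these factors in the nominal loop as in Lemma~\ref{lm:nominal}.

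For the resulting controller \eqref{eq:integral}, put $\tilde a=\det(sI-F)$ and $\tilde h=D\tilde a+H\adj(sI-F)E$. Its nominal loop has characteristic polynomial $s^{r+1}\tilde a-\tilde h=s^{r+1}a-h$. Both $h$ and $\tilde h$ have degree at most $r$, so $\tilde a=a$ and $\tilde h=h$. The true loop therefore has characteristic polynomial $Q^*$.
\end{proof}

\subsection{Plants with a Coupled First Channel}

Let $m\ge2$. We call the first channel \emph{coupled} if the $2\times m$ matrix
\[
\Gamma(s)=\begin{bmatrix}e_1^TY(s)\\ s\,e_1^TU(s)\end{bmatrix}
\]
has rank two for some $s\in\cplx$ and is nonzero for every $s\in\cplx$. In this case we can assign $Q^*$ while keeping the nominal loop block triangular. The triangular structure gives injectivity of $x$, and a small perturbation then gives injectivity of $w$.

\begin{lemma}[Coupled First Channel]\label{lm:coupled}
Let $m\ge2$ and $\hat B=I$, and let the first channel be coupled.
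\begin{enumerate}
\item[(i)] If $r\ge\nu+1$, every $Q^*$ is assignable.
\item[(ii)] If $r\ge\nu$ and $Q^*(0)\ne0$, then $Q^*$ is assignable after $\hat B$ is replaced by a suitable nonsingular diagonal matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
Primes refer to channels $2,\dots,m$.

\emph{Step 1: choice of $J$.} Call a real $(m-1)\times(m-1)$ matrix $J'$ \emph{suitable} if it is nonsingular, $\gamma=\det(S'-J')$ has simple roots, and the system $S'(\partial)y'=J'y'$, with state $(x',u')$, has a real invariant subspace $V'$ of dimension $r-r_1$ on which $x'$ is injective. This is an open condition, because the eigenvalues are simple. It holds for $J'=\diag(\sigma_i^{r_i+1})$ with distinct $\sigma_i>0$: in channel $i$, take the solutions of the differential equation with polynomial $(s^{r_i+1}-\sigma_i^{r_i+1})/(s-\sigma_i)$.

The row $e_1^T\Delta=[s^{r_1+1},-1]\Gamma$ is not identically zero. Choose the $\sigma_i$ so that it vanishes at no root of $\gamma$. This too is an open condition on $J'$.

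The matrix $J=\diag(0,J')$ is admissible for generic $J'$. Indeed, $R(\lambda)\theta=0$ with $\theta\ne0$ requires $\Gamma(\lambda)\theta=0$. The rank of $\Gamma(\lambda)$ is two except at finitely many $\lambda$, where it is one, so these pairs $(\lambda,[\theta])$ form a set of dimension at most $m-2$. As in Lemma~\ref{lm:bp}, $Y(\lambda)\theta\ne0$, and its first entry is zero. Each pair thus imposes $m-1$ independent conditions on $J'$.

We fix a suitable $J'$ such that $J$ is admissible and $e_1^T\Delta$ vanishes at no root of $\gamma$. For a matrix $J$ of this block form,
\[
\hat Q=\psi\gamma,\qquad \psi=s^{r_1+1}a-h_1 .
\]

\emph{Step 2: a sufficient condition.} Let $J'$ be suitable, $J=\diag(0,J')$ admissible, and $\phi c=Q^*$. We claim that $Q^*$ is assignable if $\psi$ is coprime to $\gamma$ and $\psi=\kappa\omega$, with real factors satisfying
\begin{align}\label{eq:kappa}
\omega\mid a,\qquad \gcd(\kappa,a)=1,\qquad \deg\kappa\ge r_1,\qquad \kappa(\lambda_0)<0\ \text{ for some }\lambda_0\in\real .
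\end{align}

Take real matrices $J_n\to J$ that are admissible and nominally admissible. The maps $c\mapsto\phi_nc$ converge to a surjective map, so there are real solutions $c_n\to c$ of $\phi_nc_n=Q^*$. Since $\kappa,\omega,\gamma$ are pairwise coprime, $\hat Q_n=\kappa_n\omega_n\gamma_n$ with real factors converging to them.

Let $k'$ be the characteristic polynomial on $V'$. As $\gamma$ has simple roots, $\gamma_n$ has a real factor $k_n'\to k'$. For large $n$ we have $\kappa_n(\lambda_0)<0$, so $\kappa_n$ has a real root and hence a real factor $k_n$ of degree $r_1$. Let $V_n=\ker(k_nk_n')(M_n)$, which has dimension $r$ by Lemma~\ref{lm:test}. Along a subsequence, $k_n\to k$ with $k\mid\kappa$, and $V_n\to V$ in the Grassmannian. The subspace $V$ is $M$-invariant with characteristic polynomial $kk'$.

Let $W$ be the subspace on which all coordinates other than $(x',u')$ vanish. It is $M$-invariant with characteristic polynomial $\gamma$, and we regard $V'$ as a subspace of it. The roots of $\gamma$ are simple eigenvalues of $M$ and are not roots of $k$. Therefore $V=V'\oplus V''$ with $k(M)V''=0$, and $V\cap W=V'$.

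Consider a trajectory in $V$ with $x(0)=0$. Both $y_1$ and $\xi$ vanish on $V'$, so $k(\partial)y_1=0$ and $k(\partial)\xi=0$. The initial data $y_1(0),\dots,y_1^{(r_1-1)}(0)$ vanish, so $y_1\equiv0$. Then $a(\partial)\xi=0$, and $\gcd(k,a)=1$ gives $\xi\equiv0$. The trajectory thus lies in $V\cap W=V'$, where $x'(0)=0$ forces it to vanish.

Hence $x$ is injective on $V$, and so on $V_n$ for large $n$ in the subsequence. Lemma~\ref{lm:test} proves the claim.

\emph{Step 3: proof of (i).} Since $r\ge\nu+1$, all constant $\zeta$ are allowed in \eqref{eq:solutions}. Such a $\zeta$ adds $\Gamma\zeta$ to $(a,h_1)^T$ and adds $e_1^T\Delta\zeta$ to $\psi$. By the rank conditions on $\Gamma$, the pairs $(\lambda,\zeta)\in\cplx\times\cplx^m$ for which the resulting $a$ and $h_1$ both vanish at $\lambda$ form a set of dimension at most $m-1$. So for generic $\zeta$, the polynomial $a$ is coprime to $h_1$ and hence to $\psi$. By the choice of $J'$, $\psi$ is also coprime to $\gamma$ for generic $\zeta$.

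Fix a real $\lambda_0$ with $e_1^T\Delta(\lambda_0)\ne0$. The inequality $\psi(\lambda_0)<0$ defines an open half-space of real $\zeta$. At a generic point of it, Step 2 applies with $\kappa=\psi$ and $\omega=1$.

\emph{Step 4: proof of (ii).} Fix a real solution of $\phi c=Q^*$. The second row of $[c,R]$ equals $(h_1(0),0,\dots,0)$ at $s=0$, so $Q^*(0)\ne0$ gives $h_1(0)\ne0$.

Now take $\hat B=\diag(b_1,b_2I)$ with $b_1b_2\ne0$, and write the same plant and controller in terms of the new input $\hat Bu$. This replaces $h_1$ by $b_1h_1$ and $J'$ by $b_2J'$. It preserves $a$, admissibility, and the characteristic polynomial $Q^*$. Put
\[
\omega=\gcd(a,h_1),\qquad \kappa=s^{r_1+1}\frac a\omega-b_1\frac{h_1}\omega .
\]
Then $\deg\kappa>r_1$. The polynomials $s^{r_1+1}a/\omega$ and $h_1/\omega$ are coprime, so $\gcd(\kappa,a)=1$ for all but finitely many $b_1$. Choose such a $b_1$ with the sign that makes $\kappa(0)<0$. Then \eqref{eq:kappa} holds.

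Because $J'$ is nonsingular, $\det(S'(\lambda)-b_2J')$ is a nonzero polynomial in $b_2$ for every $\lambda$. We can therefore choose $b_2$ near $1$ so that $b_2J'$ is suitable and $\det(S'-b_2J')$ is coprime to $\kappa\omega$. Step 2 applies.
\end{proof}

\subsection{Arbitrary Estimates of the Input Matrix}

Lemma~\ref{lm:coupled} does not cover every $\hat B$. For instance, it excludes a diagonal plant with a diagonal estimate. To treat all cases, we use the freedom in \eqref{eq:solutions} to permute the roots of $\hat Q$ while $Q^*$ stays fixed.

We rely on the monodromy theorem behind Harris's uniform position principle: the monodromy group of the general hyperplane section of an irreducible, nondegenerate complex curve of degree $n$ in $\mathbb P^l$, $l\ge2$, is the full symmetric group on $n$ letters. See~\cite{harris}, \cite[Ch.~III, \S1]{acgh}, or \cite[Prop.~1.4.4]{pp}.

\begin{lemma}[Permuting Roots]\label{lm:monodromy}
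Let $\mathcal A$ be a complex affine space of monic polynomials of degree $n$ with no common root. Suppose its space of differences contains $g$ and $sg$ for some $g\ne0$. Then continuation along loops of members of $\mathcal A$ with simple roots produces every permutation of the roots.
\end{lemma}

\begin{proof}
A basis of the linear span of $\mathcal A$ defines a morphism $\mathbb P^1\to\mathbb P^l$, $l\ge2$, without base points. It is birational onto its image because $s=sg/g$. The image is thus an irreducible nondegenerate curve of degree $n$. The members of $\mathcal A$ correspond to the hyperplanes that miss the image of $\infty$, which form a Zariski open set. The cited theorem applies.
\end{proof}

\begin{lemma}[Mismatched Plants]\label{lm:mismatched}
Let $m\ge2$, $P\ne\hat P$, $r\ge\min\{N,2\nu\}$ and $r\ge3$. Then every $Q^*$ is assignable.
\end{lemma}

\begin{proof}
Since $N\ge\nu+m-1$, we have $r\ge\nu+1$. Moreover,
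\begin{align}\label{eq:slack}
r\ge\nu+2\quad\text{unless}\quad m=2\ \text{ and }\ (\mu_1,\mu_2)=(r-1,1).
\end{align}

\emph{Step 1: the roots that do not move.} Choose a real $J$ that is admissible and nominally admissible and has the following further property. For each root $\lambda$ of $Q^*$ and each nonzero column of $\Delta$, the row $e_1^T\adj(S(\lambda)-J)$ does not annihilate the first nonzero Taylor coefficient of that column at $\lambda$. These are finitely many generic conditions. By \eqref{eq:mismatch}, each entry of $\hat\phi R$ then has the same order at the roots of $Q^*$ as the corresponding column of $\Delta$. In particular, it is nonzero whenever that column is.

Fix a real $c_0$ in \eqref{eq:solutions}, and allow $\zeta$ to be complex for now. The nominal loop has characteristic polynomial $\hat Q_\zeta=\hat\phi c_0+\hat\phi R\zeta$. Let $f$ be the greatest common divisor of the entries of $\hat\phi[c_0,R]$, and write
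\[
\hat Q_\zeta=f\pi_\zeta .
\]
The $\pi_\zeta$ form a nonconstant affine family of monic polynomials with no common root. For generic $\zeta$, $\pi_\zeta$ is coprime to $f$ and has simple roots. To see the latter, take a nonzero difference $g$ of the family and a member $\pi$ coprime to $g$. Then $\pi+\tau g$ has a multiple root only when $-\tau$ is a critical value of $\pi/g$.

Multiplying $\hat\phi[c_0,R]\equiv0\pmod f$ by $\adj[c_0,R]$ gives $Q^*\hat\phi\equiv0\pmod f$, so $f$ divides $Q^*$. By the choice of $J$, it follows that $f$ divides every entry of $\Delta$. These entries are divisible by $s$ and have degree at most $r_1+\nu$. Hence $\deg f\le r_1+\nu$, and $\deg f\le r_1+\nu-1$ if $f$ has no real root. In either case there is a real factorization
\[
f=f_1f_2,\qquad \deg f_1\le r_1,\qquad \deg f_2\le\nu .
\]

\emph{Step 2: $T_{f_1}$ is surjective for generic $\zeta$.} At a root $\lambda$ of $f$ we have $\hat\phi(\lambda)R(\lambda)=0$. Therefore $\im R(\lambda)=\ker\hat\phi(\lambda)=\im\hat R(\lambda)$, and the first row of $R(\lambda)$ is nonzero. So for generic $\zeta$, the first entry $a=Z_1$ of $c_\zeta$ is coprime to $f$. Since $\deg f_1\le r_1$, the rows $(p_1,0,\dots,0)\in\mathcal X$ already map onto $\cplx[s]/(f_1)$.

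\emph{Step 3: $T_{f_1\pi_\zeta}$ is injective for generic $\zeta$.} Let $\mathcal E$ be the space of polynomial rows $v$ of length $m+1$ such that $\deg v\le\deg f_2-2$ and $v$ is congruent modulo $f_2$ to a polynomial multiple of $\hat\phi$. This space does not depend on $\zeta$. The remainders modulo $f_2$ of all multiples of $\hat\phi$ form a space of dimension at most $\deg f_2$. If $\mathcal E\ne0$, it is a proper subspace of that space, as one sees on multiplying an element of largest degree by $s$. Thus $\dim\mathcal E\le\nu-1$.

Let $p\in\ker T_{f_1\pi_\zeta}$, so that $f_2pZ=q\hat Q_\zeta$ for a polynomial $q$. The row $v=f_2pL-q\hat\phi$ satisfies
\[
v\,[c_\zeta,\hat R]=[0,\ f_2p].
\]
The square matrix $[c_\zeta,\hat R]$ is column reduced with column degrees $r,r_1+1,\dots,r_m+1$. Since $\deg p_i\le r_i-1$, solving for $v$ gives $\deg v\le\deg f_2-2$. So $v\in\mathcal E$ and $vc_\zeta=0$, and $v=0$ would imply $p=0$. It is therefore enough to show that $v\mapsto vc_\zeta$ is injective on $\mathcal E$ for one $\zeta$, and hence for generic $\zeta$.

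For $v\in\mathcal E$, the row $vR$ is divisible by $f_2$, because $\hat\phi R$ is. Write $vR=f_2\eta$, where $\deg\eta_j<\mu_j$. If $\eta=0$, then $v$ is a polynomial multiple of $\phi$. Since $\deg\phi=N+m>\deg v$, this forces $v=0$. Thus $v\mapsto\eta$ is injective, and its image $\mathcal E'$ has dimension at most $\nu-1$.

We claim that some $\zeta^*$ allowed in \eqref{eq:solutions} has $\eta\zeta^*\ne0$ for every nonzero $\eta\in\mathcal E'$.
\begin{itemize}
\item Suppose $r\ge2\nu$. For each $\eta\ne0$, the equation $\eta\zeta=0$ imposes at least $r-\nu\ge\nu$ independent conditions on $\zeta$. The projective space of $\mathcal E'$ has dimension less than $\nu$, so a generic $\zeta^*$ works.
\item Suppose $r\ge N$. For $\sigma\in\cplx$, put $\zeta^*_1=1$ and $\zeta_j^*=(s-\sigma)^{\mu_1+\dots+\mu_{j-1}-1}$ for $j\ge2$. These degrees are allowed. Expanding in powers of $s-\sigma$ shows that the rows $\eta$ with $\deg\eta_j<\mu_j$ and $\eta\zeta^*=0$ are the scalar multiples of $((s-\sigma)^{\nu-1},-1,0,\dots,0)$. As $\sigma$ varies, these rows span a space of dimension at least $\nu$, so one of them lies outside $\mathcal E'$.
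\end{itemize}
With this $\zeta^*$, the map $v\mapsto vc_{\tau\zeta^*}=vc_0+\tau f_2\eta\zeta^*$ is injective on $\mathcal E$ for large $\tau$.

\emph{Step 4: choosing a real factor.} Assume first that $\Delta e_j\ne0$ and $r-\mu_j\ge2$ for some $j$. Both $\zeta=e_j$ and $\zeta=se_j$ are then allowed, so Lemma~\ref{lm:monodromy} applies to the family $\pi_\zeta$.

Put $l=r-\deg f_1$ and fix a generic $\zeta$. By Step 2, $\ker T_{f_1}$ has dimension $l$. By Step 3, the functionals $p\mapsto p(\lambda)Z(\lambda)$, with $\lambda$ ranging over the roots of $\pi_\zeta$, have trivial common kernel on $\ker T_{f_1}$. Some $l$ of them are therefore independent there. For the corresponding roots $\lambda_1,\dots,\lambda_l$,
\[
\det T_k\ne0,\qquad k=f_1\prod_{i=1}^l(s-\lambda_i).
\]

This $k$ need not be real. However, in monomial bases $\det T_k$ is a polynomial in the coefficients of $\zeta$ and in the $\lambda_i$. Each ordered $l$-tuple of distinct roots thus gives a germ of an analytic function of $\zeta$. By Lemma~\ref{lm:monodromy}, these germs are analytic continuations of one another, so none vanishes identically. Their product is symmetric in the roots of the monic polynomial $\pi_\zeta$, and is therefore a nonzero polynomial in the coefficients of $\zeta$. So for generic $\zeta$, the map $T_k$ is bijective for \emph{every} choice of $l$ distinct roots.

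Choose a real $\lambda_0$ at which $\pi_\zeta(\lambda_0)$ depends on $\zeta$, and then a generic real $\zeta$ with $\pi_\zeta(\lambda_0)<0$. Then $\pi_\zeta$ has a real root, and hence a real factor of degree $l$. The corresponding $k$ is real, and Lemma~\ref{lm:test} completes the proof in this case.

\emph{Step 5: the remaining case.} If there is no such $j$, then \eqref{eq:slack} and $r\ge3$ give $m=2$, $\mu_2=1$ and $\Delta e_2=0$. The vector $Ye_2$ is constant and nonzero, and $SYe_2=sUe_2$ has degree two. As $r_1\ge2$, this forces $r_2=1$ and $Ye_2=\beta e_2$ with $\beta\ne0$. Thus $Re_2=\beta\hat Re_2$. Adding a polynomial $q$ of degree at most $r-2$ to $\zeta_2$ therefore leaves $\hat Q_\zeta$ and $a$ unchanged, and adds $\beta q$ to $Z_2$.

For generic $\zeta$, the polynomials $a$ and $\hat Q_\zeta$ are coprime. Indeed, at a common root $\lambda$ we have $c_\zeta(\lambda)=\hat R(\lambda)Z(\lambda)$ with $Z_1(\lambda)=0$. So $c_\zeta(\lambda)$ is a multiple of $R(\lambda)e_2$, and $Q^*(\lambda)=0$. At each of the finitely many roots of $Q^*$, either $f(\lambda)=0$ and generically $a(\lambda)\ne0$ by Step 2, or $f(\lambda)\ne0$ and generically $\hat Q_\zeta(\lambda)\ne0$.

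As in Step 4, choose a generic real $\zeta$ for which $\pi_\zeta$ has a real root $\lambda_1$. This is a simple root of $\hat Q_\zeta$. The quotient $\hat Q_\zeta/(s-\lambda_1)$ has odd degree $2r+1$, so it has a real root $\lambda_2$ and a real factor $k$ of degree $r$. We form a second real factor $\tilde k\ne k$ of $\hat Q_\zeta$ as follows. If $k$ has a real root, replace one linear factor by $s-\lambda_1$. Otherwise replace one real quadratic factor by $(s-\lambda_1)(s-\lambda_2)$. Since $r\ge3$, $k$ and $\tilde k$ share a root, so $k-\tilde k$ is not constant. After exchanging them if necessary, we have $1\le\deg(a-k)\le r-1$.

Because $a$ is coprime to $k$ and $r_1=r-1$, the set
\[
\mathcal H=\{p_1a\bmod k:\deg p_1\le r-2\}
\]
is a hyperplane of $\cplx[s]/(k)$ contained in $\im T_k$. It contains an element of degree $r-1$, namely $a-k$ times a power of $s$. It therefore differs from the hyperplane of polynomials of degree at most $r-2$, and so does not contain that hyperplane. Hence $Z_2+\beta q\notin\mathcal H$ modulo $k$ for some real $q$ of degree at most $r-2$. After this change of $\zeta_2$, the map $T_k$ is bijective, and Lemma~\ref{lm:test} applies.
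\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Lemma~\ref{lm:nominal} treats $P=\hat P$, so let $P\ne\hat P$. Lemma~\ref{lm:siso} treats $m=1$, where $\nu=N$, and Lemma~\ref{lm:mismatched} treats $m\ge2$, $r\ge3$. There remains $m=r=N=2$, where $Y$ is constant and nonsingular.

In this case $A_0=0$ and $B_0=C_0=I$. With $\hat B=I$, the class of controllers \eqref{eq:adrc} is preserved when the same real change of basis is applied to $u$ and $y$, and this acts on $P$ by similarity. If $P$ is not a scalar function times $I$, some nonzero real row is not a left eigenvector of $P(s)$ for every $s$. Take it as the first row of the change of basis. Then the first channel is coupled, and Lemma~\ref{lm:coupled}(i) applies because $r=\nu+1$.

If $P$ is a scalar function times $I$, that function has order one and $Q^*$ has degree six. When $Q^*$ has a real root, it is a product of two real cubics, and Lemma~\ref{lm:siso} assigns one in each channel. Otherwise $Q^*=q\bar q$ for a complex cubic $q$. Assign $q$ to the scalar plant with complex gains, and replace each gain $\alpha+i\beta$ by $\left[\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right]$. The resulting $A_{CL}$ is the real form of the complex closed-loop matrix, so its characteristic polynomial is $q\bar q$.

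(b) Let $b^T$ be the first row of $\hat B$. After the input is normalized, and up to a constant column scaling, $\Gamma$ has rows $e_1^TY$ and $sb^TU$. Its rank is less than two for all $s$ only if $e_1^TP(s)$ is a scalar function times $b^T$. This confines $b$ to a line.

Next, $\Gamma(\lambda)=0$ requires $e_1^TY(\lambda)=0$, which holds at finitely many points $\lambda$, all nonzero. At each of them $Y(\lambda)$ is singular, so $U(\lambda)\ne0$ by coprimeness, and $b^TU(\lambda)=0$ defines a proper subspace. Outside these finitely many subspaces the first channel is coupled, and Lemma~\ref{lm:coupled}(i) applies.

(c) For $m=1$ use Lemma~\ref{lm:siso}. For $m\ge2$, start from a matrix $\hat B$ as in (b) and apply Lemma~\ref{lm:coupled}(ii).

(d) For every $\hat B$, the controller has the form \eqref{eq:integral}, and its transfer matrix is $O(s^{-1})$. The determinant of the return difference is then $1+O(s^{-\rho-1})$, so
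\[
\frac{\det(sI-A_{CL})}{s^m\det(sI-A)}=\det(sI-F)+O(s^{r-\rho-1}).
\]
Since $r<\rho$, the coefficient of $s^{-1}$ in the expansion of the left side at infinity is zero. This is a nontrivial affine condition on $\det(sI-A_{CL})$. For $P=s^{-\rho}I$ it says that the coefficient of $s^{N+m-1}$ vanishes, which is impossible for a real Hurwitz polynomial.
\end{proof}

\begin{remark}[Relationship to~\cite{bsn}]
Theorem IV.4 of~\cite{bsn} is the case $m=1$, $r=N=3$ of part (a), for plants without zeros. Conjecture IV.8 there is the corresponding case of arbitrary order. Its multivariable form concerns plants with a vector relative degree $(\rho_1,\dots,\rho_m)$ summing to $N$, with $r_i=\rho_i$. Part (a) settles this form completely. It holds for every such plant and every $\hat B$, except when $P=\hat P$, $m$ is even and $N$ is odd.
\end{remark}

\begin{remark}[Order of the Observer]\label{rm:order}
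Consider $y^{(\rho)}=\sum_{i<\rho}\Lambda_iy^{(i)}+B_*u$ with $B_*$ nonsingular. Here $N=m\rho$ and $\nu=\rho$, and matching the relative degrees gives $r=m\rho$. By parts (c) and (d), for each such plant, all Hurwitz polynomials can be assigned by tuning $\hat B$, $K$ and $G$ if and only if $r\ge\rho$. Since every $r_i\ge1$, the smallest observer with this property has $m+\max\{m,\rho\}$ states, compared with the usual $m+m\rho$.
\end{remark}

\section{Stable Time-Varying Disturbance}

The controllers above keep the disturbance rejection property of ADRC, although $\hat x$ need no longer estimate derivatives of the output during transients.

\begin{corollary}[Convergent Disturbances]
Let the gains assign a Hurwitz polynomial $Q^*$, and let $\delta(t)$ be bounded and converge to a constant. Then the closed-loop state converges and $y(t)\to0$.
\end{corollary}

\begin{proof}
The state converges to the equilibrium for the limiting disturbance. The controller equations can be written as
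\[
\begin{bmatrix}\dot{\hat x}\\\dot{\hat d}\end{bmatrix}
=\begin{bmatrix}A_K&G_1\\0&G_2\end{bmatrix}
\begin{bmatrix}\hat x\\y-C_0\hat x\end{bmatrix}.
\]
The square matrix here is nonsingular, since otherwise the rows of $A_{CL}$ would be dependent. At the equilibrium, therefore, $\hat x=0$ and $y=0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The Exceptional Plant}

Take $\ddot y_1=u_1$ and $\dot y_2=u_2$, with $(r_1,r_2)=(2,1)$. With the exact value $\hat B=I$, the matrix $A_{CL}$ always has a real eigenvalue, so $Q^*=(s^2+2s+2)^4$ cannot be assigned. With any other nonsingular $\hat B$, Theorem~\ref{th:main}(a) assigns every real monic polynomial of degree eight.

\subsection{A Controller with No ADRC Realization}

Let $(r_1,r_2)=(1,1)$ and $\hat B=I$, and consider the integral controller
\[
\ddot\xi+2\xi=y_1,\qquad \dot u_1=\xi-2y_1+y_2,\qquad \dot u_2=y_1-2y_2 .
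\]
It is minimal, since its transfer matrix has residues of rank two at $0$ and rank one at $\pm i\sqrt2$. Its nominal loop is an undamped chain of three masses with squared frequencies $2$ and $2\pm\sqrt2$. The only real invariant planes are the three normal modes, and on each of them $x=y$ stays on a line. The nominal loop of an ADRC controller, however, has the invariant plane $\{\hat x=x,\ \hat d=0\}$, on which $x$ is injective. So no ADRC controller with these lengths and this $\hat B$ has the same transfer matrix.

\subsection{First-Order ADRC for Mechanical Systems}

Take $\rho=2$ in Remark~\ref{rm:order}, and let every $r_i=1$, so that the observer underestimates each relative degree. For $m\ge4$, every $Q^*$ is assignable for every nonsingular $\hat B$. For $m=3$, this holds for almost every $\hat B$. For $m=2$, each Hurwitz $Q^*$ is assignable for some $\hat B$. For $m=1$, the double integrator cannot even be stabilized.

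\section{Research Directions}

The bound $r\ge\nu$ is sharp when $\hat B$ is tuned. We do not know whether $\min\{N,2\nu\}$ in part (a), or $\nu+1$ in part (b), can be lowered to $\nu$. For generic plants one may also ask whether ADRC attains the lower orders of~\cite{rw}.

Our proofs use the freedom left after fixing $Q^*$ only to obtain a realization. It would be useful to spend the remaining freedom on making the gains small, or on removing gains that couple the channels.

\section{Conclusions}

For minimal, strictly proper, square plants with no zero at the origin, we have determined the spectra that ADRC with full gain matrices can assign when $r\ge\min\{N,2\nu\}$. All self-conjugate spectra occur, apart from a parity obstruction for the nominal plant itself. If the estimate of the input matrix is tuned as well, every stable self-conjugate spectrum occurs as soon as $r\ge\nu$, and no smaller bound in terms of $\nu$ holds for all such plants.

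\appendix[Proof of Remark~\ref{rm:necessary}]

If $Av=\lambda v$ and $Cv=0$ with $v\ne0$, then $(v,0,0)$ is an eigenvector of $A_{CL}$ for $\lambda$, in the coordinates $(z,\hat x,\hat d)$. If $v^TA=\lambda v^T$ and $v^TB=0$ with $v\ne0$, then $(v^T,0,0)$ is a left eigenvector for $\lambda$. If $Az+Bu=0$ and $Cz=0$ with $(z,u)\ne0$, then $(z,0,-\hat Bu)$ is a nonzero vector in the kernel of $A_{CL}$. In each case the eigenvalue does not depend on the controller.

\begin{thebibliography}{99}

\bibitem{kailath} T.~Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{han} J.~Han, ``From PID to active disturbance rejection control,'' \emph{IEEE Trans. Ind. Electron.}, vol.~56, no.~3, pp.~900--906, 2009.

\bibitem{gao} Z.~Gao, ``Scaling and bandwidth-parameterization based controller tuning,'' in \emph{Proc. American Control Conference}, pp.~4989--4996, 2003.

\bibitem{bsn} J.~Berneburg, D.~Shishika, and C.~Nowzari, ``Asymptotic stability of active disturbance rejection control for linear SISO plants with low observer gains,'' arXiv:2310.08662, 2023.

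\bibitem{zhoutan} R.~Zhou and W.~Tan, ``Analysis and tuning of general linear active disturbance rejection controllers,'' \emph{IEEE Trans. Ind. Electron.}, vol.~66, no.~7, 2019.

\bibitem{zhoufutan} R.~Zhou, C.~Fu, and W.~Tan, ``Implementation of linear controllers via active disturbance rejection control structure,'' \emph{IEEE Trans. Ind. Electron.}, vol.~68, no.~7, 2021.

\bibitem{bp} F.~M. Brasch and J.~B. Pearson, ``Pole placement using dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~15, no.~1, pp.~34--43, 1970.

\bibitem{rw} J.~Rosenthal and X.~A. Wang, ``Output feedback pole placement with dynamic compensators,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~6, pp.~830--843, 1996.

\bibitem{cgl} J.~Chen, Z.~Gao, and Q.~Lin, ``A model-based extended state observer for discrete-time linear multivariable systems,'' arXiv:2510.01007, 2025.

\bibitem{bf} D.~J. Bender and R.~A. Fowell, ``Computing the estimator-controller form of a compensator,'' \emph{Int. J. Control}, vol.~41, no.~6, 1985.

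\bibitem{aa} D.~Alazard and P.~Apkarian, ``Exact observer-based structures for arbitrary compensators,'' \emph{Int. J. Robust Nonlinear Control}, vol.~9, no.~2, pp.~101--118, 1999.

\bibitem{hm} E.~N. Hartley and J.~M. Maciejowski, ``Designing MPC controllers by reverse-engineering existing LTI controllers,'' arXiv:1109.2816, 2011.

\bibitem{harris} J.~Harris, ``The genus of space curves,'' \emph{Math. Ann.}, vol.~249, pp.~191--204, 1980.

\bibitem{acgh} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris, \emph{Geometry of Algebraic Curves, Volume I}. Springer, 1985.

\bibitem{pp} J.~V. Pereira and L.~Pirio, ``An invitation to web geometry,'' arXiv:1107.0595, 2011.

\end{thebibliography}

\end{document}
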